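# The Power of Preemption in Min-Sum Scheduling on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

We study the worst-case ratio between optimal nonpreemptive and optimal preemptive schedules on unrelated parallel machines. For the total completion time without release dates, we show that this ratio lies between 25/16 = 1.5625 and 1.64; the previous bounds were 1.39795 and 1.81. Hence the classical assignment algorithm for the nonpreemptive problem is a 1.64-approximation algorithm for its APX-hard preemptive counterpart, which improves the best known guarantee of 1.698 in the case of unit weights. For the total weighted completion time, the ratio lies between 1.615 and 16/9 without release dates, and between 1.7365 and 5/2 with machine-dependent release dates. The lower bound 25/16 also holds for weighted jobs on uniform machines, so weights strictly increase the power of preemption in that model. The exact ratios remain open.

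Additional Key Words and Phrases: Approximation algorithms, linear programming duality, power of preemption, randomized rounding, scheduling theory, unrelated machines

## 1. INTRODUCTION

On identical parallel machines without release dates, preemption does not reduce the total weighted completion time [McNaughton 1959]. On unrelated machines it does, because a job can make progress on a slow machine while it waits for a fast one. Skutella [2001] used convex quadratic relaxations to bound this advantage by a factor of 2, and by a factor of 3 in the presence of release dates. His guarantees against the nonpreemptive optimum are 3/2 and 2, respectively. This raises the question of how much of the difference is really caused by preemption. The answer limits every algorithm that avoids the cost of migration by computing nonpreemptive schedules.

*The scheduling problem.* A set $J$ of $n$ jobs is to be processed on $m$ machines. Job $j$ has a weight $w_j>0$ and, on machine $i$, a processing time $p_{ij}\in(0,\infty]$ and a release date $r_{ij}\ge0$. At any time, a machine handles at most one job and a job occupies at most one machine. A nonpreemptive schedule runs each job in one piece. A preemptive schedule may interrupt a job finitely often and resume it on any machine; one unit of time on machine $i$ completes a fraction $1/p_{ij}$ of job $j$. The objective is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$.

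*Notation.* We use the three-field notation of Graham et al. [1979]. The letter R stands for unrelated machines. The letter Q stands for uniform machines, where $p_{ij}$ is a job size divided by a machine speed. The *power of preemption* of a problem is the supremum, over its instances, of the ratio between the nonpreemptive and the preemptive optimum.

*Known results.* Sitters [2008] lowered Skutella's bounds to 1.81 without release dates and 2.78 with release dates, and indicated that further reductions are possible. He also proved that $\mathrm R\,|\,pmtn\,|\sum C_j$ is APX-hard and gave a 1.698-approximation algorithm for $\mathrm R\,|\,pmtn\,|\sum w_jC_j$ [Sitters 2017]. In contrast, $\mathrm R\,|\,|\sum C_j$ is an assignment problem and can be solved in polynomial time [Horn 1973; Bruno et al. 1974].

The best lower bounds we are aware of come from special cases. The power of preemption is approximately 1.39795 for $\mathrm Q\,|\,|\sum C_j$ [Epstein et al. 2017], and it is $e/(e-1)$ for $1\,|\,r_j\,|\sum w_jC_j$ [Epstein and Levin 2016].

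*New results.* We prove the following bounds on the power of preemption.

| Unrelated machines | Previous range | New range |
|---|---|---|
| unit weights, no release dates | 1.39795 to 1.81 | 1.5625 to 1.64 |
| arbitrary weights, no release dates | 1.39795 to 1.81 | 1.615 to 16/9 |
| arbitrary weights, release dates $r_{ij}$ | 1.5819 to 2.78 | 1.7365 to 5/2 |

In particular, no algorithm that returns nonpreemptive schedules can achieve the ratio 3/2 against the preemptive optimum, even for unit weights. The lower bound 1.7365 needs only unit weights, and the lower bound 25/16 also holds for $\mathrm Q\,|\,|\sum w_jC_j$. Three strict separations follow:

- For unit weights and no release dates, preemption is more powerful on unrelated machines than on uniform machines.
- For unit weights on unrelated machines, it becomes more powerful when machine-dependent release dates are allowed.
- On uniform machines without release dates, it is more powerful with weights than without.

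The first two upper bounds yield polynomial time approximation algorithms. These never preempt, so their guarantees hold under arbitrary communication delays for migrating jobs. The bound 5/2 is proved by converting a given preemptive schedule, and we do not claim an approximation algorithm with this ratio.

*Techniques.* All lower bounds come from one construction. We repeat a small instance on many time scales and let all copies share one fast machine. The combination of one fast and many slow machines also appears in [Epstein et al. 2017]. Our gain comes from making every time scale contribute equally to the objective.

For unit weights, we turn the dual prices of the assignment problem into prices for machine time and charge them to the preemptive schedule. For arbitrary weights, we combine the randomized rounding of Schulz and Skutella [2002] with Sitters' idea of discarding the slow parts of a job and enlarging the others. The bound 16/9 is a sharpening of his argument. For release dates we add a queueing estimate in the spirit of Kingman [1962], which shows that fast parts can be enlarged at little cost.

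*Related results.* For the makespan on unrelated machines, the power of preemption is exactly 4 [Correa et al. 2012]. Against the nonpreemptive optimum, $\mathrm R\,|\,|\sum w_jC_j$ can be approximated within $1.3168+\varepsilon$ [Tong and Xu 2026], building on [Li 2025], and $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ within 1.8786 [Im and Li 2016].

*Organization of the paper.* Section 2 contains the lower bounds. Section 3 proves the upper bound for unit weights, and Section 4 treats arbitrary weights and release dates. Throughout, $Z^*$ is the nonpreemptive optimum, $Z^*_p$ is the preemptive optimum, and $x^+:=\max\{x,0\}$.

## 2. LOWER BOUNDS

THEOREM 2.1. *The power of preemption is*

a) *at least $25/16$ for $\mathrm R\,|\,|\sum C_j$ and for $\mathrm Q\,|\,|\sum w_jC_j$;*

b) *greater than $1.7365$ for $\mathrm R\,|\,r_{ij}\,|\sum C_j$;*

c) *greater than $1.615$ for $\mathrm R\,|\,|\sum w_jC_j$.*

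### 2.1 Repeating an instance on many time scales

Let $A>1$, $0<\sigma<1$, and $B\ge0$. An $(A,\sigma,B)$-*module* is an instance with one *main job* of weight 1, and possibly some *auxiliary jobs*, that has the following two properties.

1. Some preemptive schedule processes a fraction $\sigma$ of the main job by time 1 and completes the auxiliary jobs at total cost at most $B$.
2. Every nonpreemptive schedule of all jobs costs at least $A+B$, and every nonpreemptive schedule of the auxiliary jobs alone costs at least $B$.

LEMMA 2.2. *From an $(A,\sigma,B)$-module one can construct, for every $\delta>0$, an instance with*
$$\frac{Z^*}{Z^*_p}\ \ge\ \frac{A-\frac14A^2(1-\sigma)+B}{1+B}-\delta. \tag{1}$$
*If the module has unit weights, or no release dates, then the same is true of this instance.*

PROOF. Fix positive integers $q$ and $L$, and let $\varepsilon:=1/q$ and $N:=(q+1)^L$. For $k=0,\dots,L$ put $T_k:=(1+\varepsilon)^k$ and $N_k:=N/T_k$. Each $N_k$ is an integer.

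For $k<L$, *level* $k$ consists of $N_k$ copies of the module, with all processing times and release dates multiplied by $T_k$. Every copy has its own machines. We add one machine, the *hub*, on which every main job of level $k$ has release date 0 and processing time
$$p_k:=\frac{\varepsilon T_k}{(1-\sigma)N_k}=\frac{\varepsilon T_k^2}{(1-\sigma)N}.$$
All processing times that have not been specified are infinite.

Run the schedule of property 1 in every copy. At time $T_k$, the main jobs of level $k$ together need $N_k(1-\sigma)p_k=T_{k+1}-T_k$ more units of time on the hub. We process them there during $[T_k,T_{k+1}]$. Since $N_kT_k=N$, we get
$$Z^*_p\le LN(1+\varepsilon+B).$$

Now consider an optimal nonpreemptive schedule. The hub has no idle time before its last job, so it finishes by time $U:=T_L/(1-\sigma)$. We take $L$ large enough that $U\ge A/4$. Define
$$\lambda(u):=\frac{c}{\max\{u,A/4\}},\qquad\text{where } c:=\frac{A^2(1-\sigma)N}{4\varepsilon}.$$
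If a main job of level $k$ completes on the hub at time $C$, then
$$C+p_k\lambda(C)=C+\frac{A^2T_k^2}{4\max\{C,A/4\}}\ \ge\ AT_k. \tag{2}$$
For $C\ge A/4$ this is the inequality of arithmetic and geometric means. For $C<A/4$ it follows from $T_k\ge1$.

The function $\lambda$ is nonincreasing, and the jobs on the hub occupy disjoint intervals. Hence their terms $p_k\lambda(C)$ add up to at most
$$\int_0^U\lambda(u)\,du=c\Big(1+\ln\frac{4U}{A}\Big)\le c\,(L\varepsilon+\gamma),$$
where $\gamma$ depends only on $A$ and $\sigma$. We apply property 2 to every copy and (2) to every job on the hub, and obtain
$$Z^*\ \ge\ LN\Big(A+B-\tfrac14A^2(1-\sigma)\Big(1+\frac{\gamma}{L\varepsilon}\Big)\Big).$$
The lemma follows by choosing first $q$ and then $L$ sufficiently large. □

### 2.2 Three modules

PROOF OF THEOREM 2.1. a) A single job with processing time $A$ on a single machine is an $(A,1/A,0)$-module. The fraction in (1) then equals $(5A-A^2)/4$, which is $25/16$ for $A=5/2$.

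For uniform machines, replace the $N_k$ jobs of level $k$ by one job of weight $N_k$ and size $AT_k$. Take $L$ machines of speed 1 and a hub of speed $(1-\sigma)A/\varepsilon$. The job of level $k$ has processing time $N_kp_k$ on the hub and cannot complete before time $AT_k$ on any other machine. The proof of Lemma 2.2 applies with (2) multiplied by $N_k$.

b) Let $0=t_0<t_1<\dots<t_K=1$. The module has machines $i=0,\dots,K-1$ and no auxiliary jobs. On machine $i$, the main job has release date $t_i$ and processing time $A-t_i$. Without preemption it completes at time $A$ or later. If it runs on machine $i$ during $[t_i,t_{i+1}]$ for every $i$, then the fraction processed by time 1 is
$$\sigma=\sum_{i=0}^{K-1}\frac{t_{i+1}-t_i}{A-t_i}. \tag{3}$$
Choose $A=22/9$. As the partition becomes finer, $\sigma$ tends to $\ln\frac{A}{A-1}=\ln\frac{22}{13}$, and the fraction in (1) tends to
$$\frac{22}{9}-\frac{121}{81}\Big(1-\ln\frac{22}{13}\Big)>1.7365.$$

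c) We use the module from b), but replace its release dates by auxiliary jobs. Each machine $i\ge1$ receives $M$ auxiliary jobs that can run nowhere else. They have processing time $t_i/M$ and weight $t_i/(M(A-t_i))$. Processing them during $[0,t_i]$ is optimal for these jobs alone and has total cost
$$B=\Big(1+\frac1M\Big)\sum_{i=1}^{K-1}\frac{t_i^2}{2(A-t_i)}.$$
The main job can follow the same route as in b), so (3) is still valid.

All jobs that can run on machine $i$ have the same ratio $1/(A-t_i)$ of weight to processing time. By Smith's rule [Smith 1956], every order of them is optimal. If the main job comes last, it completes at time $A$. This proves property 2.

Choose $A=5/2$, $K=3$, $t_1=0.2$, and $t_2=0.45$. Then $\sigma>0.4569$ and, for large $M$, $B<0.0581$. The fraction in (1) exceeds $(1.6514+0.0581)/1.0581>1.615$. □

## 3. UNIT WEIGHTS WITHOUT RELEASE DATES

THEOREM 3.1. *Every instance of $\mathrm R\,|\,|\sum C_j$ satisfies $Z^*\le1.64\cdot Z^*_p$.*

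In this section and the next we fix a preemptive schedule, and $C_j$ denotes the completion time of job $j$ in that schedule. Let $P_j\subseteq(0,C_j]$ be the set of times at which $j$ is processed. For $t\in P_j$, let $i_j(t)$ be its machine and let $p_j(t):=p_{i_j(t)j}$, which we may assume to be finite. Then $\int_{P_j}dt/p_j(t)=1$.

We use this identity as follows. Suppose that a number $\nu$ and functions $\pi$ and $h\ge0$ satisfy $\nu/p_j(t)-\pi(t)\le h(t)$ for all $t\in P_j$. Integration shows that, for every $a$,
$$a-\int_{P_j}\pi(t)\,dt\ \le\ a-\nu+\int_0^{C_j}h(t)\,dt. \tag{4}$$

### 3.1 From prices for positions to prices for time

A job $j$ in the $k$-th last position on machine $i$ contributes $kp_{ij}$ to the total completion time. Thus $Z^*$ is the minimum cost of assigning the jobs to distinct positions $(i,k)$ [Horn 1973; Bruno et al. 1974]. We allow $k=1,\dots,n+1$. By linear programming duality there are numbers $a_j$ and $y_{ik}\ge0$ with
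$$Z^*=\sum_ja_j-\sum_{i,k}y_{ik}\qquad\text{and}\qquad y_{ik}\ge a_j-kp_{ij}\quad\text{for all }i,j,k. \tag{5}$$
An optimal schedule leaves the positions $(i,n+1)$ empty, so $y_{i,n+1}=0$ by complementary slackness. Therefore (5) remains valid if we set $y_{ik}:=0$ for all $k>n+1$.

For real $s\ge1$, let $y_i(s)$ be the linear interpolation of the values $y_i(k)=y_{ik}$. For $3/4\le s\le1$, put $y_i(s):=(9-8s)\,y_{i1}$. With $\beta:=6/5$, we define the price of machine $i$ at time $t>0$ by
$$\mu_i(t):=\beta\cdot\big|\{s\ge3/4:\ y_i(s)>\beta t\}\big|,$$
where $|\cdot|$ denotes Lebesgue measure.

LEMMA 3.2. *For every machine $i$, we have $\int_0^\infty\mu_i(t)\,dt=\sum_ky_{ik}$. Moreover, for every job $j$ and every $t>0$, with $u:=\beta t$ and $d:=a_j-p_{ij}$,*
$$\mu_i(t)\ \ge\ \begin{cases}\beta\,\big((a_j-u)/p_{ij}-3/4\big)&\text{if }d\ge u,\\ \beta\,(3-u/d)/8&\text{if }u/3\le d\le u,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

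PROOF. By Fubini's theorem, $\int_0^\infty\mu_i(t)\,dt=\int_{3/4}^\infty y_i(s)\,ds$. The interval $[3/4,1]$ contributes $y_{i1}/2$, and the interval $[1,\infty)$ contributes $\sum_ky_{ik}-y_{i1}/2$.

By (5), we have $y_i(s)\ge a_j-sp_{ij}$ for $s\ge1$, and $y_i(s)\ge(9-8s)d$ for $3/4\le s\le1$. In the first case of (6), this gives $y_i(s)>u$ whenever $3/4\le s<(a_j-u)/p_{ij}$. In the second case, it gives $y_i(s)>u$ whenever $3/4\le s<(9-u/d)/8$. □

### 3.2 Charging a single job

LEMMA 3.3. *Every job $j$ satisfies*
$$a_j-\int_{P_j}\mu_{i_j(t)}(t)\,dt\ \le\ 1.64\cdot C_j.$$

PROOF. We use only the bounds (6). They do not change when $a_j$, $p_{ij}$, and $t$ are scaled by a common factor, so we may assume that $C_j=1$. Write $a:=a_j$. The claim is clear if $a\le\beta$. Otherwise put $\nu:=\beta(a-\beta)>0$ and
$$h(t):=\max\Big\{\frac{\nu}{a-\beta t}-\frac\beta4,\ \frac{\nu}{a-\beta t/3}\Big\}\qquad\text{for }0\le t\le1.$$
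Fix $t\in P_j$, and let $p:=p_j(t)$, $\mu:=\mu_{i_j(t)}(t)$, $u:=\beta t\le\beta$, and $d:=a-p$. We show that $\nu/p-\mu\le h(t)$.

If $d\ge u$, then $p\le a-u$, and (6) yields
$$\frac\nu p-\mu\ \le\ \frac{3\beta}4-\frac{\beta(\beta-u)}{p}\ \le\ \frac{3\beta}4-\frac{\beta(\beta-u)}{a-u}\ =\ \frac{\nu}{a-u}-\frac\beta4.$$
If $u/3\le d\le u$, then
$$\frac\nu p-\mu\ \le\ \frac{\nu}{a-d}+\frac{\beta u}{8d}-\frac{3\beta}8.$$
The right-hand side is convex in $d$, and its values at $d=u$ and $d=u/3$ are the two terms in the definition of $h(t)$. Finally, if $d\le u/3$, then $\nu/p\le\nu/(a-u/3)$.

By (4), it remains to prove that
$$F:=a-\nu+\int_0^1h(t)\,dt\ \le\ 1.64.$$
We have $a-\nu=1.44-0.2a$. Since $h$ is convex, the trapezoidal rule with nodes $0$, $0.78$, and $1$ gives
$$\int_0^1h(t)\,dt\le0.39\,h(0)+0.5\,h(0.78)+0.11\,h(1),$$
where
$$\begin{aligned}h(0)&=1.2-\frac{1.44}a,\\ h(0.78)&=\max\Big\{0.9-\frac{0.3168}{a-0.936},\ 1.2-\frac{1.0656}{a-0.312}\Big\},\\ h(1)&=\max\Big\{0.9,\ 1.2-\frac{0.96}{a-0.4}\Big\}.\end{aligned}$$

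If $a\le3.6$, then $h(1)=0.9$, and $F\le\max\{F_1,F_2\}$ with
$$\begin{aligned}F_1&:=2.457-0.2a-\frac{0.5616}a-\frac{0.1584}{a-0.936},\\ F_2&:=2.607-0.2a-\frac{0.5616}a-\frac{0.5328}{a-0.312}.\end{aligned}$$
In $F_1$ we write $0.2a=0.11a+0.09(a-0.936)+0.08424$. In $F_2$ we write $0.2a=0.09a+0.11(a-0.312)+0.03432$. The inequality of arithmetic and geometric means then gives
$$\begin{aligned}F_1&\le2.457-0.497-0.238-0.08424<1.64,\\ F_2&\le2.607-0.449-0.484-0.03432<1.64.\end{aligned}$$

If $a>3.6$, then $h(1)\le1.2$, so $F\le\max\{F_1,F_2\}+0.033$. Therefore
$$F\le\max\Big\{2.49-0.2a-\frac{0.5616}{a},\ \ 2.64-0.2a-\frac{1.0944}{a}\Big\}.$$
Both terms are decreasing for $a\ge3.6$ and are less than $1.62$ at $a=3.6$. □

PROOF OF THEOREM 3.1. Each machine processes at most one job at a time, so Lemma 3.2 gives
$$\sum_j\int_{P_j}\mu_{i_j(t)}(t)\,dt\le\sum_{i,k}y_{ik}.$$
Summing Lemma 3.3 over all jobs and using (5), we obtain $Z^*\le1.64\sum_jC_j$. □

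Communication delays cannot decrease the preemptive optimum, and they do not affect nonpreemptive schedules. We therefore get the following result.

COROLLARY 3.4. *Computing an optimal nonpreemptive schedule is a deterministic $1.64$-approximation algorithm for $\mathrm R\,|\,pmtn\,|\sum C_j$, even with arbitrary communication delays. No algorithm that returns nonpreemptive schedules has a guarantee below $25/16$.*

## 4. ARBITRARY WEIGHTS AND RELEASE DATES

With arbitrary weights, the nonpreemptive problem is no longer an assignment problem. We round the preemptive schedule directly and obtain a bound for each job.

THEOREM 4.1. *Every preemptive schedule with completion times $C_j$ can be converted into a random nonpreemptive schedule whose completion times $C_j'$ satisfy, for all $j$,*

a) *$\mathrm E[C'_j]\le\frac{16}9\,C_j$ if there are no release dates;*

b) *$\mathrm E[C'_j]\le\frac52\,C_j$ for arbitrary release dates $r_{ij}$.*

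*Hence the power of preemption is at most $16/9$ for $\mathrm R\,|\,|\sum w_jC_j$ and at most $5/2$ for $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$.*

### 4.1 Selective rounding

The algorithm depends on a number $\theta>0$ and on bounded functions $g_j\ge1$ on the sets $P_j$. The measure $g_j(t)\,dt/p_j(t)$ has total mass at least 1. Since $p_j$ is piecewise constant, the mass of the set $\{t\in P_j:\theta t+p_j(t)\le a\}$ is continuous in $a$. Choose $a=a_j$ so that this mass equals 1, and call the resulting set $Q_j$.

**Algorithm** SELECTIVE ROUNDING

1) Independently for each job $j$, draw $\tau_j\in Q_j$ with density $g_j(t)/p_j(t)$, and assign $j$ to machine $i_j(\tau_j)$.
2) On each machine, process the jobs in order of increasing $\tau_j$, each as early as possible.

Ties occur with probability zero. In both parts of Theorem 4.1 we will show that
$$\mathrm E[C'_j\mid\tau_j=t]\le\theta t+p_j(t). \tag{7}$$
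By the choice of $a_j$, this implies
$$\mathrm E[C'_j]\ \le\ a_j-\int_{P_j}\frac{g_j(t)\,\big(a_j-\theta t-p_j(t)\big)^+}{p_j(t)}\,dt. \tag{8}$$

Our functions $g_j$ depend only on the ratio $t/p_j(t)$. When bounding (8) for a fixed job, we may therefore assume that $C_j=1$. If $a_j\le\theta$, then (8) is at most $\theta$, which will be small enough. Otherwise put
$$v:=a_j-\theta>0\qquad\text{and}\qquad D:=a_j-\theta t\ \ge\ v.$$
We will apply (4) with $\pi$ equal to the integrand in (8) and with some $\nu>0$. Write $p:=p_j(t)$, $g:=g_j(t)$, and $x:=(1/p-1/D)^+$. Then $\pi(t)=gDx$, and hence
$$\frac\nu p-\pi(t)\ \le\ \frac\nu D+x\,(\nu-gD). \tag{9}$$
We also note that $\int_0^1dt/D=\theta^{-1}\ln(1+\theta/v)$. By concavity of the logarithm, every $z>0$ satisfies
$$v\ln\Big(1+\frac\theta v\Big)\ \le\ \Big(\ln z+\frac1z-1\Big)v+\frac\theta z. \tag{10}$$

### 4.2 No release dates

PROOF OF THEOREM 4.1 a). Let $g_j\equiv\theta:=1.119$. An interval of length $\ell$ on machine $i$ in the preemptive schedule contributes at most $\theta\ell$ to the expected processing time assigned to $i$. Given $\tau_j=t$, the jobs that precede $j$ thus have expected total processing time at most $\theta t$. There is no idle time, so (7) holds.

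Put $\nu:=\theta v$. The last term in (9) is nonpositive, so (4) applies with $h=\nu/D$. Using (10) with $z=1.7$, we get
$$\mathrm E[C'_j]\ \le\ \theta+v-\theta v+v\ln\Big(1+\frac\theta v\Big)\ \le\ \theta+\frac{\theta}{1.7}+\Big(\ln1.7+\frac1{1.7}-\theta\Big)v.$$
The coefficient of $v$ is negative, and $\theta+\theta/1.7<16/9$. □

As in [Sitters 2008], a convex quadratic program attains the resulting bound without knowing the preemptive schedule.

COROLLARY 4.2. *There is a randomized $16/9$-approximation algorithm for $\mathrm R\,|\,pmtn\,|\sum w_jC_j$ with arbitrary communication delays.*

PROOF. Over all fractional assignments $(\xi_{ij})$ supported on pairs with $p_{ij}<\infty$, minimize
$$\sum_{i,j}w_jp_{ij}\,\xi_{ij}+\frac12\sum_i\sum_{j,k}\min\{w_jp_{ik},w_kp_{ij}\}\,\xi_{ij}\xi_{ik}. \tag{11}$$
The quadratic form is positive semidefinite [Skutella 2001, Lemma 2.4], so this takes polynomial time. Assign the jobs independently according to $\xi$ and sequence them by Smith's rule. The expected cost equals (11) with the terms $j=k$ of the second sum omitted, so it is at most (11).

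It remains to bound the minimum. Let $\xi$ consist of the assignment probabilities of SELECTIVE ROUNDING. The first sum in (11) is $\sum_jw_j\mathrm E[p_j(\tau_j)]$. In the second sum, write $\xi_{ij}\xi_{ik}$ as a double integral over two sampled times. Bound the minimum by the weight of the job with the later time multiplied by the processing time of the other job. This gives at most $\sum_jw_j\mathrm E[\theta\tau_j]$. The preceding proof shows that $\mathrm E[\theta\tau_j+p_j(\tau_j)]\le\frac{16}9C_j$ for every job. □

### 4.3 Machine-dependent release dates

Now a job with $\tau_j=t$ may also be delayed by up to $t$ units of idle time. Short jobs tend to fill this idle time, so we can afford to sample them at a higher rate. Let
$$\theta:=2.1\qquad\text{and}\qquad g_j(t):=1+\eta_j(t),\quad\text{where }\eta_j(t):=\min\Big\{\frac12,\frac{t}{10\,p_j(t)}\Big\}.$$

LEMMA 4.3. *With these parameters, (7) holds for arbitrary release dates.*

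PROOF. Condition on $\tau_j=t$ and let $i:=i_j(t)$. All sums below range over the jobs $k\ne j$ that are assigned to machine $i$. Each such job has $r_{ik}\le\tau_k$, and also $r_{ij}\le t$. By considering the end of the last idle period before $j$ starts, we see that its start time satisfies
$$S_j\le\max_{0\le s\le t}\Big(s+\sum_{s\le\tau_k<t}p_{ik}\Big).$$
Put $q_k:=2\eta_k(\tau_k)\,p_{ik}/g_k(\tau_k)\le p_{ik}$ and
$$V(u):=\max_{0\le s\le u}\Big(\sum_{s\le\tau_k<u}q_k-(u-s)\Big).$$
Then
$$S_j\le t+V(t)+\sum_{\tau_k<t}(p_{ik}-q_k). \tag{12}$$

Let $U$ be the set of times $u<t$ such that $u\in Q_k$ and $i_k(u)=i$ for some job $k\ne j$. This job is unique, and we write $p$, $g$, and $\eta$ for its values at time $u$. Let $q:=2\eta p/g$ and $H:=\int_U\eta\,du$. The sampled times on machine $i$ have intensity $g/p$ on $U$. Hence the sum in (12) has expectation
$$\int_U\frac gp\,(p-q)\,du=\int_U(1-\eta)\,du\le t-H.$$

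The function $V$ is the workload of a queue. It jumps by $q_k$ just after $\tau_k$, and otherwise it decreases at unit rate while it is positive. Therefore
$$V(t)^2=\sum_{\tau_k<t}\big(2q_kV(\tau_k)+q_k^2\big)-2\int_0^tV(u)\,du.$$
Given $\tau_k=u$, the value $V(\tau_k)$ is the workload at time $u$ caused by the other jobs. The jobs are independent, and deleting a job cannot increase the workload. Thus $\mathrm E[V(\tau_k)\mid\tau_k=u]\le\mathrm E[V(u)]$. Since $gq/p=2\eta\le1$, the terms $2q_kV(\tau_k)$ have total expectation at most $2\int_0^t\mathrm E[V(u)]\,du$. Using $\eta p\le t/10$ and $g\ge1$, we conclude that
$$\mathrm E[V(t)^2]\le\int_U\frac gp\,q^2\,du=\int_U\frac{4\eta^2p}{g}\,du\le0.4\,tH.$$
It follows that $\mathrm E[V(t)]\le\sqrt{0.4\,tH}\le H+0.1\,t$. Now (12) gives $\mathrm E[S_j]\le2.1\,t$. □

PROOF OF THEOREM 4.1 b). By Lemma 4.3, it suffices to bound (8). Put $c:=\min\{v/2,\,0.8\}$ and $\nu:=v+c$.

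If $g=3/2$, then $\nu\le gD$, and the last term in (9) is nonpositive. Otherwise $g=1+t/(10p)\ge1+tx/10$, and
$$x(\nu-gD)\ \le\ x(\nu-D)-\frac{tDx^2}{10}\ \le\ \frac{\big((\nu-D)^+\big)^2}{0.4\,tv}.$$
In both cases, (4) applies with $h$ equal to $\nu/D$ plus the last fraction.

We have $\nu-D=\theta(t-t_0)$, where $t_0:=1-c/\theta\in(0,1)$. Since $(t-t_0)/t\le1-t_0$ for $t_0\le t\le1$, the integral of that fraction over $(0,1]$ is at most $\theta^2(1-t_0)^3/(0.8v)=c^3/(1.68v)$. Thus
$$\mathrm E[C'_j]\ \le\ 2.1-c+\frac{v+c}{2.1}\ln\Big(1+\frac{2.1}v\Big)+\frac{c^3}{1.68\,v}. \tag{13}$$

If $v\ge1.6$, then $c=0.8$. The inequality $\ln(1+y)\le y/\sqrt{1+y}$ for $y\ge0$ bounds the logarithmic term by $(v+0.8)/\sqrt{v(v+2.1)}\le1$. So (13) is at most $1.3+1+0.191<2.5$.

If $v\le1.6$, then $c=v/2$, and (13) is at most
$$2.1-\frac v2+\frac57\,v\ln\Big(1+\frac{2.1}v\Big)+0.075\,v^2.$$
Applying (10) with $z=4$ and with $z=3$ gives the two upper bounds
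$$2.475-0.045\,v+0.075\,v^2\qquad\text{and}\qquad2.6-0.191\,v+0.075\,v^2.$$
Both are convex in $v$. The first is less than $2.5$ at $v=0$ and $v=0.9$. The second is less than $2.5$ at $v=0.9$ and $v=1.6$. Together they cover the interval $(0,1.6]$. □

## 5. CONCLUSION

For the total completion time on unrelated machines without release dates, we have located the power of preemption within five percent. We have not determined its exact value in any of the three settings, and we do not claim that the modules of Section 2 or the prices of Section 3 are optimal.

Two questions stand out. The first is whether weights increase the power of preemption on unrelated machines, as they do on uniform machines. Our lower bound of 1.615 with weights is slightly too small to decide this against the upper bound of 1.64 without them. The second is whether the power of preemption with machine-dependent release dates is at most 2, the guarantee that Skutella's relaxation gives against the nonpreemptive optimum.
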